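\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\LARGE\textbf{The Exact Minimal Rate of Pinning Impulse Times for Local Synchronization of Undirected Networks with Full-State Coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how often a network of identical nonlinear systems must be pinned by impulses in order to synchronize. The network is connected, undirected and coupled through the full state. A fixed proper subset of nodes is pinned with gains in $(0,1)$, the target trajectory is Lyapunov regular with largest exponent $\chi$, and simultaneous impulses are counted once. If $\chi+\beta$ lies between zero and the smallest grounded Laplacian eigenvalue, then the least rate of impulse times that guarantees local synchronization with exponent $\beta$ is $1/\tau$, where $\tau>0$ solves $\rho(D\ee^{-\tau L})=\ee^{-(\chi+\beta)\tau}$. Here $L$ is the Laplacian and $D$ is the jump matrix. Evenly spaced impulses attain this rate, so no event-triggering rule improves on them. The proof rests on a new inequality for products of matrix exponentials. Under an additional one-sided Lipschitz condition, an event trigger that uses no model of the nodes or of the graph is shown to attain the minimal rate for the exponent that it delivers. The usual trigger with a fixed exponential threshold can exceed the minimal rate by an arbitrarily large factor.
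\end{abstract}

\section{Introduction}\label{Sec1}

A complex dynamical network (CDN) is a family of dynamical systems that interact along the edges of a graph. A basic control task is to make all of them follow one trajectory. Pinning control does this by acting on a few nodes and letting the coupling carry the effect to the others (see, e.g., \cite{YCL}). In pinning impulsive control, the selected nodes are moved towards the target only at isolated times.

These times may be fixed in advance, and many sufficient conditions on their spacing are available \cite{ZWX,LKC,LLC}. They may also be generated by events. In the scheme of Zhang \cite{Z}, which is the starting point of this article, a pinned node jumps whenever its own error meets an exponentially decaying threshold. Synchronization then follows from a spectral condition on the unpinned part of the graph. Astri, Saleem and Zhang \cite{ASZ} added actuation delays and a positive lower bound on the inter-event times. The reason for using events is the hope that fewer impulses will be spent. The results just cited do not say whether this happens, or how many impulses are really needed. The shortage of such comparisons in event-triggered network control is pointed out in the survey \cite{NGC}.

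Comparisons are known in other settings. Event-based control outperforms periodic control for a noisy integrator \cite{AB}, but the order can reverse for many agents \cite{MALA}. For linear plants, Antunes and Hespanha proved that even spacing is optimal among periodic sampling patterns \cite{AH1}, and that event triggering cannot improve both the $\ell_2$ gain and the transmission rate for all disturbances \cite{AH2}. In these problems an event refreshes the entire state or state estimate. A pinning impulse leaves most of the error in place, so the effect of a schedule is a long product of noncommuting matrices. The closest work on such products is by Patel and De Leenheer \cite{PD}. They proved that the spectral radius for one period is convex in the period when the flow matrix is diagonally symmetrizable, and they asked whether bursts of impulses can be more efficient than evenly spaced ones.

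Motivated by these questions, we find the exact minimal rate of impulse times. We consider connected undirected networks with identity inner coupling, a fixed pinned set, gains in $(0,1)$, and a Lyapunov regular target trajectory. Simultaneous impulses are counted once. The results are as follows.
\begin{itemize}
\item Even spacing minimizes the spectral radius of the products above (Theorem~\ref{thm:matrix}). This answers the question in \cite{PD} for irreducible symmetrizable cooperative systems.
\item For each nonlinear node model, the least rate that guarantees local synchronization with a given exponent is determined by one scalar equation (Theorem~\ref{thm:rate}). The lower bound holds on an open cone of initial errors for all schedules, including asynchronous and state-dependent ones. On this cone, a schedule that attains the bound must be evenly spaced in the mean.
\item Under the spectral condition of \cite{Z}, it suffices to let the exponent of the threshold increase with the time since the last impulse. The resulting rule needs no model, and it attains the minimal rate for the exponent that it delivers (Theorem~\ref{thm:trigger}).
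\item Without this change, the rule of \cite{Z} can use arbitrarily many times more impulses than necessary (Theorem~\ref{thm:bad}).
\end{itemize}

Section~\ref{Sec2} states the problem and the assumptions. Section~\ref{Sec3} contains the results and their proofs. An example is worked out in Section~\ref{Sec4}, and Section~\ref{Sec5} concludes.

\emph{Notation.} The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and $\one$ is the vector of ones. Inequalities between vectors or matrices are entrywise. For a vector $y$, $\max y$ and $\min y$ are its extreme entries. A matrix is Metzler if its off-diagonal entries are nonnegative. The letter $C$ stands for positive constants that may change from line to line.

\section{Problem Formulation}\label{Sec2}

Consider the network
\begin{equation}\label{network}
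\dot x_i(t)=f(t,x_i(t))+c\sum_{j=1}^N a_{ij}x_j(t),\qquad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, $f$ is continuously differentiable, and $c>0$. The matrix $A=(a_{ij})$ is symmetric, irreducible and Metzler with zero row sums. This is the model of \cite{Z} with a connected graph and inner coupling matrix $\Gamma=I_n$. Put $L=-cA$. The target $z$ is a solution of $\dot z=f(t,z)$ on $[0,\infty)$. The errors are $e_i=x_i-z$, and $e\in\R^{nN}$ is their stack.

Nodes $1,\dots,l$ are pinned, where $1\le l<N$, and they have gains $d_i\in(0,1)$. Let
\[
D=\mathrm{diag}(1-d_1,\dots,1-d_l,1,\dots,1).
\]
Let $\bar L$ be the principal submatrix of $L$ on the unpinned nodes, and let $\lambda>0$ be its smallest eigenvalue.

A \emph{schedule} is a finite or infinite sequence of times $0<t_1<t_2<\cdots$ with no finite accumulation point, together with diagonal matrices $D_k$ such that $D\le D_k\le I_N$. We set $t_0=0$. The states are left-continuous, satisfy \eqref{network} between the impulse times, and jump according to
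\begin{equation}\label{jump}
e(t_k^+)=(D_k\otimes I_n)e(t_k),\qquad k\ge1.
\end{equation}
Thus any of the pinned nodes may jump at $t_k$, each with its full gain or a smaller one. The schedule may depend on the solution in any way. An example is the rule of \cite{Z}. With common parameters, and written for the norm instead of its square, it reads
\begin{equation}\label{fixed}
\text{node $i\le l$ jumps with gain $d_i$ whenever }\|e_i(t)\|\ge\alpha\ee^{-\beta t}.
\end{equation}

The cost of a schedule is the number $\nu(t)$ of impulse times before $t$. For $l=1$ this is the total number of impulses. The performance of a solution is its \emph{synchronization exponent}
\[
\kappa(e)=-\limsup_{t\to\infty}\frac1t\ln\|e(t)\|.
\]
A control law achieves \emph{local synchronization with exponent $\beta>0$} if there is $\mu\in(0,\beta)$ such that, for each $\delta>0$, all sufficiently small initial errors lead to $\kappa(e)\ge\beta$ and
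\begin{equation}\label{tube}
\|e(t)\|\le\delta\ee^{-\mu t}\quad\text{for all }t\ge0.
\end{equation}
We ask for the least long-run value of $\nu(t)/t$ that such a law can guarantee.

Let $J(t)=\partial_xf(t,z(t))$, and let $\Phi$ solve $\dot\Phi=J\Phi$ with $\Phi(0)=I_n$.

\begin{assumption}\label{A1}
There is $K>0$ such that $\|f(t,z(t)+v)-f(t,z(t))-J(t)v\|\le K\|v\|^2$ for $t\ge0$ and $\|v\|\le1$. Moreover, there are a basis $v_1,\dots,v_n$ of $\R^n$, with dual basis $v_1^*,\dots,v_n^*$, and real numbers $\chi_j$ such that
\[
\lim_{t\to\infty}\frac1t\ln\|\Phi(t)v_j\|=\chi_j,\qquad
\lim_{t\to\infty}\frac1t\ln\|\Phi(t)^{-\top}v_j^*\|=-\chi_j .
\]
\end{assumption}

The second condition is Lyapunov regularity, and $\chi=\max_j\chi_j$ is the largest Lyapunov exponent. Regularity holds if $J$ is constant or periodic. If $f$ is autonomous and $C^2$, then by the multiplicative ergodic theorem Assumption~\ref{A1} holds for almost every trajectory with respect to any compactly supported invariant probability measure (see \cite{BP}). Chaotic targets are therefore included.

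The next assumption is used only for the event-triggered controllers. It corresponds to the condition on the topology in \cite{Z}.

\begin{assumption}\label{A2}
There is $\gamma<\lambda$ such that $v^\top\big(f(t,z(t)+v)-f(t,z(t))\big)\le\gamma\|v\|^2$ for all $t\ge0$ and $v\in\R^n$.
\end{assumption}

The graph and the gains enter the answer through the functions
\[
F(\tau)=\ln\rho(D\ee^{-\tau L}),\qquad h(\tau)=-F(\tau)/\tau .
\]
The following facts are close to those in \cite{PD}.

\begin{lemma}\label{lem:h}
The function $F$ is strictly convex on $[0,\infty)$ and analytic on $(0,\infty)$, and $F(0)=0$. The function $h$ is a decreasing bijection from $(0,\infty)$ onto $(0,\lambda)$.
\end{lemma}

\begin{proof}
By similarity,
\begin{equation}\label{norm}
\ee^{F(\tau)}=\|D^{1/2}\ee^{-\tau L}D^{1/2}\|=\max_{\|u\|=1}u^\top D^{1/2}\ee^{-\tau L}D^{1/2}u .
\end{equation}
Each function under the maximum is a nonnegative combination of exponentials of $\tau$, hence log-convex. So $F$ is convex. It is analytic for $\tau>0$, because the Perron root of a positive matrix is simple. We have $F(0)=0$ since $l<N$, and $F(\tau)\to\ln(1-\sum_id_i/N)\in(-\infty,0)$ as $\tau\to\infty$. Thus $F$ is affine on no interval, and it is strictly convex. Consequently $h$ decreases strictly to $0$. Finally, the matrix in \eqref{norm} is $D-\tau D^{1/2}LD^{1/2}+O(\tau^2)$. The compression of $D^{1/2}LD^{1/2}$ to the top eigenspace of $D$ is $\bar L$. First-order perturbation theory gives $h(0^+)=\lambda$.
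\end{proof}

For $\theta\in(0,\lambda)$ we define $\tau^*(\theta)=h^{-1}(\theta)$. It is the unique positive solution of
\begin{equation}\label{taustar}
\rho(D\ee^{-\tau L})=\ee^{-\theta\tau},
\end{equation}
and it decreases to $0$ as $\theta$ increases to $\lambda$.

\section{Synchronization Criteria}\label{Sec3}

We first compare schedules for linear flows, then pass to the nonlinear network, and finally construct optimal event triggers.

\begin{theorem}\label{thm:matrix}
Let $M$ be a symmetric irreducible Metzler matrix. Let $B_1,\dots,B_k$ be diagonal matrices with positive diagonal entries, and put $B=(B_1\cdots B_k)^{1/k}$. Let $s_1,\dots,s_k\ge0$ have arithmetic mean $\tau>0$. Then
\begin{equation}\label{matrixineq}
\rho\big(B_k\ee^{s_kM}\cdots B_1\ee^{s_1M}\big)\ge\rho\big(B\ee^{\tau M}\big)^k .
\end{equation}
If $B$ is not a multiple of the identity, the inequality is strict unless all $s_j$ are equal.
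\end{theorem}

The theorem follows from the next lemma. It provides one weighted geometric mean of the state whose change over a step is bounded below by a convex function of the step length.

\begin{lemma}\label{lem:key}
Let $M$ be a symmetric irreducible Metzler matrix with largest eigenvalue $0$, and put $P_s=\ee^{sM}$. Let $B$ be diagonal with positive diagonal entries, and let $\tau>0$. There are a positive probability vector $\eta$ and a convex function $\psi:[0,\infty)\to\R$, analytic on $(0,\infty)$, such that $H(y)=\sum_i\eta_i\ln y_i$ satisfies
\begin{equation}\label{Hstep}
H(BP_sy)\ge H(y)+\psi(s)\quad\text{for all positive vectors $y$ and all }s\ge0.
\end{equation}
Moreover, $\psi(s)\le\ln\rho(BP_s)$ for $s>0$, with equality at $s=\tau$. If $B$ is not a multiple of the identity, then $\psi$ is strictly convex.
\end{lemma}

\begin{proof}
\emph{Step 1: joint convexity.} Put $q(w,s)=w^\top P_sw$. Let $v,w$ be positive vectors, let $s,t\ge0$, and put $P=P_{(s+t)/2}$. Since $P$ is symmetric and entrywise nonnegative,
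\begin{align*}
\sum_{i,j}P_{ij}\sqrt{v_iw_i}\sqrt{v_jw_j}
&\le\sum_{i,j}P_{ij}\frac{v_iw_j+v_jw_i}{2}\\
&=(P_{s/2}v)^\top(P_{t/2}w)\le\sqrt{q(v,s)\,q(w,t)} .
\end{align*}
Hence $(\xi,s)\mapsto\ln q(\ee^\xi,s)$ is midpoint convex, where $\ee^\xi$ is taken entrywise. Being continuous, it is jointly convex.

\emph{Step 2: definition of $\psi$.} Let $u$ be the positive unit eigenvector of $B^{1/2}P_\tau B^{1/2}$, and put $\eta_i=u_i^2$. Define
\[
G(\xi,s)=\ln q(\ee^\xi,s)-2\eta^\top\xi,\qquad g(s)=\inf_\xi G(\xi,s),\qquad
\psi(s)=g(s)+H(\eta)+H(B\one).
\]
Adding a multiple of $\one$ to $\xi$ does not change $G$. Let $\zeta$ be the positive unit null vector of $M$, so that $q(w,s)\ge(\zeta^\top w)^2$. If $\max\xi=0$, then
\[
G(\xi,s)\ge2\ln\min\zeta+2\sum_i\eta_i|\xi_i| .
\]
So the infimum is attained and $g$ is bounded below. It is bounded above by $G(0,0)$. By Step 1, $g$ is a partial minimum of a jointly convex function, and therefore convex.

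\emph{Step 3: proof of \eqref{Hstep}.} Fix $s$ and take a minimizer $\xi$, normalized so that $w=\ee^\xi$ has $q(w,s)=1$. Then $g(s)=-2H(w)$, and stationarity reads $w_i(P_sw)_i=\eta_i$. Thus the nonnegative matrix $Q_{ij}=w_i(P_s)_{ij}w_j$ has row sums and column sums $\eta$. For positive $y$,
\[
(P_sy)_i=\frac{\eta_i}{w_i}\sum_j\frac{Q_{ij}}{\eta_i}\,\frac{y_j}{w_j}.
\]
Take logarithms, apply Jensen's inequality to the sum, and average with the weights $\eta_i$. This gives $H(P_sy)\ge H(\eta)-2H(w)+H(y)$. Adding $H(B\one)$ gives \eqref{Hstep}. Taking for $y$ the Perron vector of $BP_s$ gives $\psi(s)\le\ln\rho(BP_s)$.

\emph{Step 4: equality at $\tau$.} Put $w^*=B^{1/2}u$ and $\rho_0=\rho(BP_\tau)$. Then $w_i^*(P_\tau w^*)_i=\rho_0\eta_i$ and $q(w^*,\tau)=\rho_0$. So $\ln w^*$ is a critical point of the convex function $G(\cdot,\tau)$, and hence a minimizer. Since $2H(w^*)=H(B\one)+H(\eta)$, we obtain $\psi(\tau)=\ln\rho_0$.

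\emph{Step 5: analyticity and strictness.} Let $s>0$. The second derivative of $G(\cdot,s)$ in a direction $x$ is the variance of $x_i+x_j$ under the positive weights proportional to $\ee^{\xi_i}(P_s)_{ij}\ee^{\xi_j}$. It is positive unless $x$ is a multiple of $\one$. By the analytic implicit function theorem on $\one^\perp$, $g$ is analytic on $(0,\infty)$.

Suppose that $g$ is not strictly convex. Then it is affine on an interval, hence on $(0,\infty)$, and it is constant there because it is bounded. It follows that $G(\ln w^*,2\tau)\ge g(\tau)=G(\ln w^*,\tau)$, that is, $q(w^*,2\tau)\ge q(w^*,\tau)$. As $M$ is negative definite on $\zeta^\perp$, this forces $w^*$ to be a multiple of $\zeta$. Now $BP_\tau w^*=\rho_0w^*$ becomes $B\zeta=\rho_0\zeta$, so $B=\rho_0I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Adding a multiple of the identity to $M$ multiplies both sides of \eqref{matrixineq} by the same number. We may thus apply Lemma~\ref{lem:key}. It gives
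\[
H(B_jP_{s_j}y)\ge H(y)+\psi(s_j)+H(B_j\one)-H(B\one).
\]
The product in \eqref{matrixineq} is a positive matrix. Start from its Perron vector and add these inequalities over $j$. The last two terms cancel in the sum. So the logarithm of the left side of \eqref{matrixineq} is at least
\[
\sum_j\psi(s_j)\ge k\psi(\tau)=k\ln\rho(BP_\tau).
\]
Strict convexity of $\psi$ gives the last assertion.
\end{proof}

\begin{remark}
A diagonal similarity extends Theorem~\ref{thm:matrix} to irreducible Metzler matrices that are diagonally symmetrizable. For these systems bursts are never more efficient than even spacing, which answers the question in \cite{PD}. The scaling and Jensen argument in Step 3 is classical, and underlies the variational formulas of Friedland and Karlin \cite{FK} and of Donsker and Varadhan \cite{DV}. Related inequalities for products of exponentials appear in \cite{CFKK}. The additional ingredient here is convexity in the time variable, obtained in Steps 1 and 2.
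\end{remark}

\begin{remark}\label{rem:directed}
Theorem~\ref{thm:matrix} fails for directed graphs. Let $M=S-I_3$, where $S$ is a cyclic permutation matrix. Put $\Pi=\one\one^\top/3$, $s=2\pi/\sqrt3$ and $r=\ee^{-\sqrt3\pi}$. Then $\ee^{jsM}=\Pi+(-r)^j(I_3-\Pi)$ for $j=1,2,3$. For $B=\mathrm{diag}(0,1,1)$,
\[
\rho(B\ee^{3sM}B\ee^{sM})=\tfrac19(2-r^3)(2-r)<\tfrac19(2+r^2)^2=\rho(B\ee^{2sM})^2 .
\]
By continuity, the same inequality holds when $B_{11}$ is small and positive.
\end{remark}

With each schedule we associate the scalar network
\begin{equation}\label{scalar}
\dot y=-Ly,\qquad y(t_k^+)=D_ky(t_k).
\end{equation}
Its transition matrix $Y(t,s)$ is nonnegative, and $\max y(t)$ is nonincreasing along positive solutions. We need three estimates.

\begin{lemma}\label{lem:scalar}
The following statements hold for every schedule, with constants that do not depend on it.
\begin{itemize}
\item[(a)] Let $\theta\in(0,\lambda)$ and $\tau=\tau^*(\theta)$. There are $\sigma>0$ and a strictly convex function $\omega\ge0$ on $[0,\infty)$, with $\omega(\tau)=0$, that have the following property. If $[a,t)$ contains $k$ impulse times, which cut it into pieces of lengths $s_1,\dots,s_{k+1}\ge0$, then every positive solution of \eqref{scalar} satisfies
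\begin{equation}\label{lower}
\ln\frac{\max y(t)}{\min y(a)}\ge-\theta(t-a)+\sigma\big(t-a-(k+1)\tau\big)+\sum_{j=1}^{k+1}\omega(s_j).
\end{equation}
\item[(b)] There is $c_0>0$ with the following property. If $[a,a+1)$ contains at most $k$ impulse times, then for some $a'\in(a,a+1]$ every positive solution satisfies $\min y(a')\ge c_0(k+1)^{-N}\max y(a')$.
\item[(c)] Suppose that the jump matrix equals $D$ at times $u_1<u_2<\cdots$, where $u_j\to\infty$, $u_0=0$ and $u_{j+1}-u_j\le\tau$ for all $j\ge0$. Then $\|Y(t,s)\|$ and $\|Y(t,s^+)\|$ are at most $\ee^{-h(\tau)(t-s-2\tau)}$ for $t>s\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:key} with $M=-L$ and $B=D$. Since $\psi\le F$ with equality at $\tau$, we have $\psi(\tau)=-\theta\tau$ and $\psi'(\tau)=F'(\tau)$. By Lemma~\ref{lem:h}, the number $\sigma=F'(\tau)+\theta=F'(\tau)-F(\tau)/\tau$ is positive. Let $\omega$ be $\psi$ minus its tangent line at $\tau$. Then
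\[
\psi(s)=-\theta s+\sigma(s-\tau)+\omega(s).
\]
All jump matrices, and also $I_N$, dominate $D$. Hence $y(t)\ge DP_{s_{k+1}}\cdots DP_{s_1}y(a)$. Now use \eqref{Hstep} $k+1$ times, together with $\ln\min y\le H(y)\le\ln\max y$.

(b) The graph is connected, so all entries of $\ee^{-sL}$ are at least $c_0s^N$ for $0<s\le1$, with some $c_0>0$. The interval $(a,a+1)$ contains an open interval of length $1/(k+1)$ without impulses. Take its right endpoint as $a'$, and use that $\max y$ is nonincreasing.

(c) Since $\|Y\|\le1$, we may assume $t-s>2\tau$. Deleting all impulses other than those at the times $u_j$ can only increase the entries of $Y$, and hence its norm. The remaining product has the form
\[
\ee^{-aL}D^{1/2}\Big(\prod_jD^{1/2}\ee^{-s_jL}D^{1/2}\Big)D^{1/2}\ee^{-a'L},\qquad a,a',s_j\le\tau .
\]
By \eqref{norm}, the $j$th inner factor has norm $\ee^{-s_jh(s_j)}\le\ee^{-s_jh(\tau)}$. The outer factors have norm at most one.
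\end{proof}

We next compare the nonlinear network with \eqref{scalar}. Because the schedule may react to the solution, the comparison has to hold for all schedules at once. Put $\varphi(t)=\|\Phi(t)\|$ and $\Phi(t,s)=\Phi(t)\Phi(s)^{-1}$. Assumption~\ref{A1} gives $\varphi(t)=\ee^{\chi t+o(t)}$. It also gives, for every $\varepsilon>0$, a constant $C_\varepsilon$ such that
\begin{equation}\label{tempered}
\|\Phi(t,s)\|\le C_\varepsilon\ee^{\varepsilon s}\frac{\varphi(t)}{\varphi(s)},\qquad t\ge s\ge0 .
\end{equation}
To see this, write $\Phi(t,s)=\sum_j\Phi(t)v_j\,(\Phi(s)^{-\top}v_j^*)^\top$ and take $\varepsilon$ small. For $t\ge s$ we have $\|\Phi(t)v_j\|/\varphi(t)\le C\ee^{(\chi_j-\chi+\varepsilon/2)s}$. Indeed, if $\chi_j=\chi$, the left side is at most $\|v_j\|$. If $\chi_j<\chi$, the bound holds with $t$ in place of $s$, and the exponent is negative. Also $\|\Phi(s)^{-\top}v_j^*\|\varphi(s)\le C\ee^{(\chi-\chi_j+\varepsilon/2)s}$. Multiplying the two bounds and summing over $j$ gives \eqref{tempered}.

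\begin{lemma}\label{lem:compare}
Let Assumption~\ref{A1} hold. There is a nonempty open cone $\mathcal C\subset\R^{nN}$, and for each $\mu>0$ there is $\delta_\mu\in(0,1]$, such that the following holds for every schedule, with $y(t)=Y(t,0)\one$.
\begin{itemize}
\item[(a)] If $\|e(t)\|\le\delta_\mu\ee^{-\mu t}$ on $[0,T]$, then $\|e(t)\|\le\frac65\|e(0)\|\,\varphi(t)\,\|y(t)\|$ on $[0,T]$.
\item[(b)] If $\|e(t)\|\le\delta_\mu\ee^{-\mu t}$ for all $t\ge0$, $e(0)\in\mathcal C$ and $\kappa(e)\ge\beta$, then
\begin{equation}\label{upper}
\ln\max y(t)\le-(\chi+\beta)t+N\ln(\nu(t)+1)+o(t).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Between impulses, $\dot e_i=Je_i-\sum_jL_{ij}e_j+R_i$, where $\|R_i\|\le K\|e_i\|^2$. Variation of constants gives
\begin{equation}\label{voc}
e_i(t)=\sum_jY_{ij}(t,s)\Phi(t,s)e_j(s)+\int_s^t\sum_jY_{ij}(t,u)\Phi(t,u)R_j(u)\dd u .
\end{equation}
Define
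\[
m(t)=\max_i\frac{\|e_i(t)\|}{y_i(t)\varphi(t)},\qquad \Theta(u)=C_{\mu/2}K\delta_\mu\ee^{-\mu u/2}.
\]
The function $m$ is continuous, since $e_i$ and $y_i$ jump by the same factor. Choose $\delta_\mu$ so small that $\int_0^\infty\Theta\le\ln(6/5)$. We have $\|R_j(u)\|\le K\delta_\mu\ee^{-\mu u}m(u)y_j(u)\varphi(u)$ and $\sum_jY_{ij}(t,u)y_j(u)=y_i(t)$. By \eqref{tempered}, the integral in \eqref{voc} therefore has norm at most
\begin{equation}\label{intbound}
y_i(t)\varphi(t)\int_s^t\Theta(u)m(u)\dd u .
\end{equation}
For $s=0$, the first term of \eqref{voc} has norm at most $m(0)y_i(t)\varphi(t)$. Gronwall's inequality yields
\begin{equation}\label{gron}
m(t)\le\tfrac65m(0),\qquad\int_0^t\Theta(u)m(u)\dd u\le\tfrac15m(0).
\end{equation}
Since $m(0)\le\|e(0)\|$, this proves (a).

For each integer $k\ge1$, choose a unit vector at which $\Phi(k)$ attains its norm. Let $v$ be a limit point of these vectors. Then $\limsup_{t\to\infty}\|\Phi(t)v\|/\varphi(t)=1$. Put
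\[
\mathcal C=\big\{e:\ \max_j\|e_j-av\|<a/4\text{ for some }a>0\big\}.
\]
Let $e(0)\in\mathcal C$, with corresponding number $a$, so that $m(0)\le5a/4$. Using \eqref{voc} with $s=0$, together with \eqref{intbound} and \eqref{gron}, we get
\[
m(t)\ge a\frac{\|\Phi(t)v\|}{\varphi(t)}-\frac a4-\frac a4 .
\]
Hence $\limsup_{t\to\infty}m(t)\ge a/2$. For general $s$, the first term of \eqref{voc} has norm at most $C_\varepsilon\ee^{\varepsilon s}m(s)y_i(t)\varphi(t)$. Gronwall's inequality then gives $m(t)\le\frac65C_\varepsilon\ee^{\varepsilon s}m(s)$ for all $t\ge s$. Taking the upper limit in $t$ shows that $m(s)\ge5a\ee^{-\varepsilon s}/(12C_\varepsilon)$ for every $\varepsilon>0$. Thus $\ln m(s)=o(s)$.

For $t\ge1$, Lemma~\ref{lem:scalar}(b) provides $t'\in(t-1,t]$ with
\[
\|e(t')\|\ge m(t')\varphi(t')\min y(t')\ge c_0\,m(t')\varphi(t')(\nu(t)+1)^{-N}\max y(t).
\]
Taking logarithms and using $\ln\|e(t')\|\le-\beta t+o(t)$ gives \eqref{upper}.
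\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{A1} hold, let $0<\mu<\beta$, and suppose that $\theta=\chi+\beta>0$. Let $\mathcal C$ and $\delta_\mu$ be as in Lemma~\ref{lem:compare}.
\begin{itemize}
\item[(i)] Consider any schedule and any solution that satisfies $e(0)\in\mathcal C$, $\kappa(e)\ge\beta$, and \eqref{tube} with $\delta=\delta_\mu$. If $\theta<\lambda$, then
\begin{equation}\label{ratebound}
\liminf_{t\to\infty}\frac{\nu(t)}t\ge\frac1{\tau^*(\chi+\beta)} .
\end{equation}
If $\theta\ge\lambda$, then $\nu(t)/t\to\infty$.
\item[(ii)] If, in the situation of (i), $\theta<\lambda$ and $\nu(t)/t\to1/\tau^*(\theta)$, then
\[
\lim_{k\to\infty}\frac1k\sum_{j=1}^k|t_j-t_{j-1}-\tau^*(\theta)|=0 .
\]
\item[(iii)] If $\theta<\lambda$, the schedule $t_k=k\tau^*(\theta)$, $D_k=D$, achieves local synchronization with exponent $\beta$.
\end{itemize}
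Hence, for $0<\chi+\beta<\lambda$, the least rate of impulse times with which local synchronization with exponent $\beta$ can be guaranteed is exactly $1/\tau^*(\chi+\beta)$.
\end{theorem}

\begin{proof}
Suppose first that $\theta<\lambda$, and put $\tau=\tau^*(\theta)$. Apply \eqref{lower} on $[0,t)$ with $y(0)=\one$, and compare with \eqref{upper}. The terms $-\theta t$ cancel, and we obtain
\begin{equation}\label{master}
\sigma\tau(\nu(t)+1)+N\ln(\nu(t)+1)\ge\sigma t+\sum_{j=1}^{\nu(t)}\omega(t_j-t_{j-1})-o(t).
\end{equation}
Along any sequence of times on which $\nu(t)/t$ is bounded, the logarithm is $o(t)$. Since $\omega\ge0$, this proves \eqref{ratebound}. If $\theta\ge\lambda$, then \eqref{upper} remains true with $\chi+\beta$ replaced by any $\theta'\in(0,\lambda)$. The same argument bounds the lower limit from below by $1/\tau^*(\theta')$, which tends to infinity as $\theta'\to\lambda$. This proves (i).

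If $\nu(t)/t\to1/\tau$, then the sum in \eqref{master} is $o(t)$. The function $\omega$ is convex and vanishes only at $\tau$. So for each $\varepsilon>0$ there is $C$ such that $|s-\tau|\le\varepsilon+C\omega(s)$ for all $s\ge0$. This proves (ii).

For the schedule in (iii), Lemma~\ref{lem:scalar}(c) gives $\|y(t)\|\le C\ee^{-\theta t}$. As long as $\|e(t)\|\le\delta_\mu\ee^{-\mu t}$, Lemma~\ref{lem:compare}(a) gives
\[
\|e(t)\|\le C\|e(0)\|\varphi(t)\ee^{-\theta t}\le C'\|e(0)\|\ee^{-\mu t}.
\]
For small $e(0)$, the right side is at most $\frac12\delta_\mu\ee^{-\mu t}$. Impulses do not increase $\|e\|$, so by continuation these bounds hold for all $t$. The first gives $\kappa(e)\ge\theta-\chi=\beta$. The second gives \eqref{tube} for any $\delta$ once $e(0)$ is small enough.

Finally, $\mathcal C$ meets every neighborhood of the origin. So (i) applies to every law that achieves local synchronization with exponent $\beta$.
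\end{proof}

\begin{remark}
For a fixed periodic schedule, the splitting of the exponent into a node part $\chi$ and a network part $h(\tau)$ is in the spirit of the master stability function \cite{PC}. The point of Theorem~\ref{thm:rate} is that no other schedule does better. Unlike the result in \cite{AH2}, the bound involves no adversarial disturbance. It holds for each given $f$ and $z$, on an open set of initial errors that does not depend on the controller. Some restriction on $e(0)$ is needed, since an error on a fast stable manifold requires no impulses.
\end{remark}

When $l>1$, one may prefer to charge each node separately for its jumps. Bound \eqref{ratebound} remains valid for the total number of jumps, but we do not claim that it is then attained. Even for that cost, open-loop schedules do as well as feedback, up to an arbitrarily small loss.

\begin{corollary}\label{cor:replay}
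In the situation of Theorem~\ref{thm:rate}(i), suppose that $\nu(t)=O(t)$, and let $\mu<\beta'<\beta$. For every sufficiently large $T$, the open-loop schedule that repeats the impulses of $[0,T)$ with period $T$ achieves local synchronization with exponent $\beta'$. In it, each node jumps at the average rate that it had on $[0,T)$.
\end{corollary}

\begin{proof}
The largest row sum of the nonnegative matrix $Y(T,0)$ is $\max y(T)$. By \eqref{upper}, it is at most $\ee^{-(\chi+\beta')T}$ for large $T$. Hence the repeated schedule satisfies $\|y(t)\|\le C\ee^{-(\chi+\beta')t}$. The proof of Theorem~\ref{thm:rate}(iii) now applies.
\end{proof}

The periodic schedule requires knowledge of $\chi$ and $L$, and its guarantee is only local. Event triggering can remove both drawbacks. Let
\[
p(t)=\max_{1\le i\le l}\|e_i(t)\| .
\]
Choose $\alpha>p(0)$ and a continuous, strictly increasing function $b:[0,\infty)\to(0,\infty)$. Consider the rule
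\begin{equation}\label{rule}
t_{k+1}=\inf\big\{t>t_k:\ p(t)\ge\alpha\exp\big(-t\cdot b(t-t_k)\big)\big\},\qquad D_{k+1}=D .
\end{equation}
Each pinned node monitors only its own error, and an event at one of them makes all of them jump. For $l=1$ and constant $b$, this would be rule \eqref{fixed}. Part (a) of the next lemma is the argument of \cite{Z}. Part (b) says that an impulse may be skipped when the error on which it would act is small.

\begin{lemma}\label{lem:skip}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $\beta_0>0$, and let $0<\mu<\min\{\beta_0,\lambda-\gamma\}$.
\begin{itemize}
\item[(a)] As long as $p(t)\le\alpha\ee^{-\beta_0t}$, we have $\|e(t)\|\le C(\alpha+\|e(0)\|)\ee^{-\mu t}$. The constant is independent of $\alpha$, $e(0)$ and the schedule.
\item[(b)] Suppose that $p(t)\le\alpha\ee^{-\beta_0t}$ for all $t\ge0$ and that $\chi+\beta\le h(\tau)$. Let $0=u_0<u_1<\cdots$ tend to infinity with gaps at most $\tau$. Let $U$ be a subset of these times whose elements are at least $\tau$ apart. Suppose that for each $j\ge1$ and $i\le l$, either node $i$ jumps at $u_j$ with gain $d_i$, or else $u_j\in U$ and $\|e_i(u_j)\|\le\alpha\ee^{-\beta u_j}$. Then $\kappa(e)\ge\beta$.
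\end{itemize}
\end{lemma}

\begin{proof}
(a) The stack $\bar e$ of the unpinned errors does not jump. By Assumption~\ref{A2}, the upper right derivative of $\|\bar e\|$ is at most
\begin{equation}\label{unpinned}
-(\lambda-\gamma)\|\bar e\|+\sqrt l\,\|L\|\,\alpha\ee^{-\beta_0t}.
\end{equation}
Integration gives the claim.

(b) Complete the schedule by using the jump matrix $D$ at every $u_j$ with $j\ge1$, and let $\widetilde Y$ be the resulting transition matrix of \eqref{scalar}. The actual error obeys the completed schedule, except for additive jumps at the times $u\in U$, of norm at most $\sqrt l\,\alpha\ee^{-\beta u}$. Fix $\beta'<\beta$ and $0<\varepsilon<\min\{\mu,(\beta-\beta')/2\}$. By Lemma~\ref{lem:scalar}(c) and \eqref{tempered},
\[
\|\widetilde Y(t,s)\otimes\Phi(t,s)\|\le C\ee^{\varepsilon s}\ee^{-(\chi+\beta')(t-s)}\frac{\varphi(t)}{\varphi(s)},
\]
and the same holds with $\widetilde Y(t,s^+)$. By (a), there is $T$ such that for $s\ge T$ we have $\|e(s)\|\le1$, and the nonlinear remainder has norm at most $C\ee^{-\mu s}\|e(s)\|$. Put $r(t)=\|e(t)\|\ee^{(\chi+\beta')t}/\varphi(t)$. Variation of constants from $T$, together with $\ee^{\chi u}/\varphi(u)\le C\ee^{\varepsilon u}$, gives
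\[
r(t)\le C+C\sum_{u\in U}\ee^{(2\varepsilon+\beta'-\beta)u}+C\int_T^t\ee^{(\varepsilon-\mu)s}r(s)\dd s .
\]
The sum is finite because the points of $U$ are $\tau$-separated. By Gronwall's inequality, $r$ is bounded. Hence $\kappa(e)\ge\beta'$ for every $\beta'<\beta$.
\end{proof}

\begin{theorem}\label{thm:trigger}
Let Assumptions~\ref{A1} and \ref{A2} hold, and suppose that $\chi+b(0)<\lambda$ and $\chi+\sup b>0$. Let $\tau_b$ be the unique solution of $\chi+b(\tau)=h(\tau)$, and put $\beta_b=b(\tau_b)$, so that $\tau_b=\tau^*(\chi+\beta_b)$.
\begin{itemize}
\item[(i)] For every initial state with $p(0)<\alpha$, rule \eqref{rule} defines a solution on $[0,\infty)$ whose inter-event times are bounded away from zero. It satisfies
\[
\kappa(e)\ge\beta_b,\qquad\limsup_{t\to\infty}\frac{\nu(t)}t\le\frac1{\tau^*(\chi+\beta_b)} .
\]
If there are infinitely many events, then $\liminf_k(t_{k+1}-t_k)\ge\tau_b$.
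\item[(ii)] If, in addition, $e(0)\in\mathcal C$ and $\alpha+\|e(0)\|$ is small enough, then $\kappa(e)=\beta_b$ and $\nu(t)/t\to1/\tau^*(\chi+\beta_b)$.
\end{itemize}
\end{theorem}

\begin{proof}
The number $\tau_b$ exists and is unique by Lemma~\ref{lem:h}. At each event,
\begin{equation}\label{hit}
p(t_{k+1})=\alpha\exp\big(-t_{k+1}\cdot b(t_{k+1}-t_k)\big).
\end{equation}
The jump multiplies $p$ by at most $1-d$, where $d=\min_id_i$, and the threshold is reset upwards. So the next event occurs strictly later, and $p(t)\le\alpha\ee^{-b(0)t}$ throughout. By Lemma~\ref{lem:skip}(a), $e$ is bounded, and so $\dot e$ is bounded on bounded time intervals. Suppose that $t_k\to T<\infty$. Then \eqref{hit} gives $p(t_k)\to\alpha\ee^{-b(0)T}>0$. This contradicts $p(t_{k+1})\le(1-d)p(t_k)+C(t_{k+1}-t_k)$. Hence the solution is global and there is no Zeno behavior.

Let $U$ consist of all times $t_k+j\tau_b<t_{k+1}$ with integers $k\ge0$ and $j\ge1$. Here $t_{k+1}=\infty$ if no further event occurs. The points of $U$ are $\tau_b$-separated. Together with the times $t_k$, they form a sequence with gaps at most $\tau_b$. At $u\in U$, at least $\tau_b$ has elapsed since the preceding $t_k$, and the threshold has not been reached. Thus $p(u)<\alpha\ee^{-\beta_bu}$. Lemma~\ref{lem:skip}(b) gives $\kappa(e)\ge\beta_b$.

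If there are infinitely many events, then \eqref{hit} gives
\[
\liminf_{k\to\infty}b(t_{k+1}-t_k)=\liminf_{k\to\infty}\frac{\ln\alpha-\ln p(t_{k+1})}{t_{k+1}}\ge\kappa(e)\ge b(\tau_b).
\]
Since $b$ is strictly increasing, $\liminf_k(t_{k+1}-t_k)\ge\tau_b$. This implies the remaining claims of (i), which are trivial if there are finitely many events.

In case (ii), fix $0<\mu<\min\{b(0),\lambda-\gamma\}$. Lemma~\ref{lem:skip}(a) gives \eqref{tube} with $\delta=\delta_\mu$. Theorem~\ref{thm:rate}(i) then gives $\liminf\nu(t)/t\ge1/\tau_b$, so the limit equals $1/\tau_b$. If $\kappa(e)>\beta_b$, the same theorem would give a strictly larger lower limit, contradicting (i).
\end{proof}

\begin{remark}
Rule \eqref{rule} does not involve $f$, $\chi$ or the graph. If $\chi\ge0$, the only requirement on the values of $b$ is $b(0)<\lambda-\chi$. By Theorem~\ref{thm:rate}(i), this inequality is necessary for local synchronization with exponent $b(0)$ at any finite rate. The closed loop selects the exponent $\beta_b$. The designer can confine it to any interval $[\beta,\beta+\varepsilon]$ with $\beta<\lambda-\chi$ by taking $b(0)=\beta$ and $b\le\beta+\varepsilon$.
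\end{remark}

If $\tau^*$ is known, the minimal rate can also be attained with no communication among the pinned nodes, as in \cite{Z}. One checks the threshold periodically, as in \cite{HDT}, and keeps a slower continuous threshold as a safeguard.

\begin{corollary}\label{cor:local}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $0<\beta_0<\beta$ and $0<\chi+\beta<\lambda$, and put $\tau=\tau^*(\chi+\beta)$. Let node $i\le l$ jump with gain $d_i$ when $\|e_i(t)\|\ge\alpha\ee^{-\beta_0t}$, or when $t$ is a positive integer multiple of $\tau$ and $\|e_i(t)\|\ge\alpha\ee^{-\beta t}$. If $p(0)<\alpha$, then there is no Zeno behavior, $\kappa(e)\ge\beta$, and $\limsup_{t\to\infty}\nu(t)/t\le1/\tau$.
\end{corollary}

\begin{proof}
The first condition keeps $p(t)\le\alpha\ee^{-\beta_0t}$. Zeno behavior is excluded node by node, as in the proof of Theorem~\ref{thm:trigger}. Apply Lemma~\ref{lem:skip}(b) with $u_j=j\tau$ and with all these times in $U$. It gives $\kappa(e)\ge\beta>\beta_0$. So the first condition is met only finitely often, and all later impulse times are multiples of $\tau$.
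\end{proof}

Theorem~\ref{thm:rate}(ii) suggests why a fixed threshold can be wasteful. Its events cluster when the node dynamics expand quickly, and clustered impulses are inefficient. The resulting loss has no upper bound.

\begin{theorem}\label{thm:bad}
Fix the graph, $l=1$, $d_1\in(0,1)$, $\beta>0$ and $R>0$. There is a smooth periodic function $a$ such that the scalar node $f(t,x)=a(t)x$, with $z=0$, satisfies Assumptions~\ref{A1} and \ref{A2} and $0<\chi+\beta<\lambda$, and has the following property. For every $\alpha>0$ and every positive initial error with $e_1(0)<\alpha$, rule \eqref{fixed} gives
\[
\kappa(e)=\beta,\qquad\liminf_{t\to\infty}\frac{\nu(t)}t\ge\frac R{\tau^*(\chi+\beta)} .
\]
\end{theorem}

\begin{proof}
Choose $\theta\in(0,\lambda)$ so close to $\lambda$ that $\tau=\tau^*(\theta)$ satisfies $4R\tau\le\tau^*(\lambda/2)$. Let $a_0$ be smooth and $1$-periodic, with $0\le a_0\le\theta$, $a_0=\theta$ on $[0,1/3]$, and mean $\theta/2$. Put $a(t)=a_0(t/T)-\beta$, where $T>3$ will be chosen below. Both assumptions hold, with $\gamma=\theta-\beta$ and $\chi+\beta=\theta/2$.

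The vector $w=\ee^{\beta t}e/\alpha$ is positive. Between impulses it solves $\dot w=(a_0(t/T)I_N-L)w$, and $w_1$ is reset to $1-d_1$ on reaching $1$. As in \eqref{unpinned}, for large $t$ we have $\max w\le1+\|L\|/(\lambda-\theta)$. The sum $\one^\top w$ is nondecreasing between impulses, and it would be unbounded if no impulse occurred. Just after each impulse it is at least $1-d_1$. Hence $\max w\ge(1-d_1)/N$ for large $t$. In particular, $\kappa(e)=\beta$.

Let $j$ be large, and let $k$ be the number of impulses in $[jT,jT+T/3)$. On this interval, $\ee^{-\theta t}w$ solves \eqref{scalar}. By Lemma~\ref{lem:scalar}(b), at some $a'\in(jT,jT+1]$ we have $\min w(a')\ge c_0(k+1)^{-N}(1-d_1)/N$. Applying \eqref{lower} on $[a',jT+T/3)$ gives
\[
\sigma\tau(k+1)+N\ln(k+1)\ge\sigma T/3-C,
\]
where $C$ does not depend on $T$, $j$, $\alpha$ or $e(0)$. Fix $T$ so large that this forces $k\ge T/(4\tau)$. Then
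\[
\liminf_{t\to\infty}\frac{\nu(t)}t\ge\frac1{4\tau}\ge\frac R{\tau^*(\lambda/2)}\ge\frac R{\tau^*(\theta/2)} .\qedhere
\]
\end{proof}

\section{An Example}\label{Sec4}

Take the complete graph with $N=8$, unit weights and $c=10$. Pin one node with $d_1=1/2$, so that $\lambda=10$. Let $n=1$, $z=0$ and
\[
f(t,x)=(1+7\cos t)\sin x .
\]
Assumptions~\ref{A1} and \ref{A2} hold with $\chi=1$ and $\gamma=8$.

With $\Pi=\one\one^\top/8$ and $q=\ee^{-80\tau}$, we have $\ee^{-\tau L}=\Pi+q(I_8-\Pi)$. The Perron vector of $D\ee^{-\tau L}$ is constant on the unpinned nodes. Restricting to such vectors shows that $\rho(D\ee^{-\tau L})$ is the larger root of
\[
16\rho^2-(15+9q)\rho+8q=0 .
\]
Solving \eqref{taustar} numerically gives the rounded values in Table~\ref{table}.

\begin{table}[h]
\caption{Minimal impulse rates in the example}
\label{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\beta$ & $\theta=\chi+\beta$ & $\tau^*(\theta)$ & $1/\tau^*(\theta)$\\
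\hline\hline
1 & 2 & 0.0309 & 32.4\\
2 & 3 & 0.0189 & 52.9\\
4 & 5 & 0.00862 & 116\\
8 & 9 & 0.00104 & 960\\
\hline
\end{tabular}
\end{table}

Thus local synchronization with exponent $1$ costs about $32.4$ impulses per unit time, and no triggering rule can guarantee it with fewer. Exponents $\beta\ge9$ cannot be guaranteed at any finite rate. A periodic design for $\beta=1$ that used the bound $\gamma$ in place of $\chi$ would take $\theta=9$ and spend about thirty times as many impulses.

For rule \eqref{rule} with $b(s)=1+s$, the equation $2+\tau=h(\tau)$ gives $\tau_b\approx0.0304$ and $\beta_b\approx1.03$. By Theorem~\ref{thm:trigger}, this rule synchronizes the network from every initial state with $|x_1(0)|<\alpha$. Its exponent is at least $\beta_b$, and its long-run rate is at most $1/\tau_b\approx32.9$, the minimum for that exponent.

\section{Conclusions}\label{Sec5}

The minimal rate of pinning impulse times for local exponential synchronization has been determined for connected undirected networks with full-state coupling, gains in $(0,1)$ and a Lyapunov regular target. It depends on the node dynamics only through the largest Lyapunov exponent, and evenly spaced impulses attain it. In this setting, event triggering cannot beat the best period. Under a one-sided Lipschitz condition, however, a suitable trigger matches that period without a model and also handles large initial errors. The exact rate remains open for directed graphs, where even spacing can fail to be optimal, and for general inner coupling matrices. It is also open when several pinned nodes are charged separately for their jumps.

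\end{document}
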